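# Federated Online Learning over Trust Networks without Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated online learning over a single-sided trust network, each user sends information only to the users she trusts. Existing guarantees that this reduces regret assume strong connectivity, so that whatever a user sends can come back to her. We ask what is possible when nothing comes back. Consider convex losses with an adversarial component of size $G$, fixed in advance, and an i.i.d. stochastic component of size $\sigma$. We show that $n$ users on a one-way line achieve regret $O(nG\sqrt T+\sigma\sqrt{nT}\log n)$ over $T\ge n$ rounds. Up to the logarithm, this is the rate with a central server. A factor $\sqrt{\log n}$ is unavoidable on every acyclic network. For an arbitrary directed graph, we determine the long-horizon minimax regret within a factor $O(\log^{3/2}n)$. It is governed by the cheapest partition of the users into chains, where a chain of $m$ users costs $\sqrt m$.

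## 1 Introduction

He, Tan, Tang, Qiu and Liu [1] introduced federated online learning over networks in which trust need not be returned. Their losses have an adversarial component of size $G$ and a stochastic component of size $\sigma$. On a domain of radius $R$, users who learn alone suffer total regret of order $n(G+\sigma)R\sqrt T$. The aim of communication is to reduce this to
$$nGR\sqrt T+\sigma R\sqrt{nT}.\tag{1}$$
Their Online Push-Sum (OPS) algorithm has a bound of this form, with graph-dependent factors, on strongly connected networks.

In such a network every one-way edge lies on a cycle. A hierarchy, in which each user reports only to her seniors, has no cycles at all, and two difficulties appear. (i) OPS breaks down. A user who only sends loses her push-sum weight exponentially fast, so her effective step size explodes. (ii) Pooling all visible data does not work. Upstream users may have different losses, and they can never be corrected by what happens downstream. So we ask: *can users obtain the benefit of federation when no information ever returns to its sender?*

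We show that they can.

- We give an algorithm that attains (1) on a directed path, up to a factor $O(\log n)$ on the stochastic term. To our knowledge, no bound better than learning alone was known for acyclic networks in this setting.
- We prove that every acyclic network loses a factor $\Omega(\sqrt{\log n})$ on that term. Over long horizons, every strongly connected network attains (1) with absolute constants.
- We determine the long-horizon minimax regret of every directed graph up to logarithmic factors.

The adversarial component must be fixed in advance. If it can react to past samples, acyclic communication gains at most a constant factor over long horizons (Proposition 6). Arguments that apply equally to both kinds of adversary therefore cannot give our results.

**Notation.**

- $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean norm, and $\operatorname{Lip}$ denotes the Lipschitz constant.
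- $J_m=1+\lfloor\log_2m\rfloor$. Thus $m<2^{J_m}\le2m$ and $\sum_{j\le m}1/j\le J_m\le m$.
- User $j$ *reaches* user $i$ if $j=i$ or there is a directed path from $j$ to $i$.

## 2 Related Work

Zhao et al. [2] separated the two components of the loss. They obtained (1), up to spectral-gap factors, for smooth losses and doubly stochastic mixing. He et al. [1] allowed directed graphs. With a server, Patel et al. [3] show that collaboration does not help against purely adversarial losses with gradient feedback, and Sahu et al. [4] recover a benefit against a stochastically extended adversary. Wan et al. [5] give nearly optimal bounds on connected undirected graphs for a different regret, in which each user pays the global loss. In all these works information flows both ways. Without strong connectivity, Ying and Sayed [6] show that standard diffusion methods put the downstream users under the control of the upstream ones.

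The closest work on general information patterns is that of Gatmiry and Schneider [7]. They split the *rounds* of an adversarial problem into totally ordered sets, at a square-root cost. For transitive patterns they prove a matching lower bound using Brownian increments. Since they do not separate noise from adversarial variation, their rate in our setting is that of learning alone. Our graph parameter and our lower bound for general graphs adapt their ideas to chains of *users*. The new difficulty is that the rounds of a chain of users are far from totally ordered.

Our algorithm is a relative of distributed dual averaging [8]. Its analysis borrows two ideas. Against an oblivious adversary, a perturbation can be replaced by another with the same law [9, 10]. Regularized minimization is stable under the replacement of one sample [11]. Random directed paths with few intersections appear in percolation theory [12]. The transformation in Theorem 5 is in the spirit of the reductions between distributions in [13].

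## 3 Problem Setting

There are $n$ users on a known directed graph $\mathcal G$. The domain $\mathcal K\subset\mathbb R^d$ is compact, convex, and contained in the ball of radius $R$ about the origin. In round $t\in[T]$, user $i$ plays $x_{i,t}\in\mathcal K$ and then receives her loss function $f_{i,t}$. She then sends messages along her outgoing edges, and these arrive before the next round. Messages may be relayed. As in [1], the regret is
$$\mathcal R_T=\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T\sum_{i=1}^n\big(f_{i,t}(x_{i,t})-f_{i,t}(u)\big).$$

We take the two components of the loss to be additive:
$$f_{i,t}(x)=A_{i,t}(x)+h(x;\xi_{i,t}).$$
The adversarial component $A_{i,t}$ varies arbitrarily between users and rounds. The stochastic component $h(\cdot;\xi)$ could be, for example, the hinge loss on a sample from a common population. A user sees only the sum, and knows neither $h$ nor the law of $\xi$. Section 4.4 treats noise whose law also varies.

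## 4 Multi-Lane Push Algorithm

### 4.1 Construction of Chains

A *chain* is a set of users who can be listed so that each reaches the next. Its *delay* is the sum of the distances between consecutive users, which is less than $n^2$. Define
$$\kappa(\mathcal G)=\min\Big\{\sum_l\sqrt{|C_l|}\ :\ C_1,C_2,\dots\text{ is a partition of }[n]\text{ into chains}\Big\}.$$
Then $\sqrt n\le\kappa\le n$. We run one copy of the algorithm on each chain of a partition. The *greedy* partition repeatedly removes a largest chain of the remaining users, with reachability always taken in $\mathcal G$. It is computable in polynomial time and suffices for our results.

### 4.2 Algorithm Description

Number the users of a chain $1,\dots,m$, and let $\delta_i$ be the distance from $i$ to $i+1$.

> **Algorithm 1: Multi-Lane Push (user $i$)**
>
> **Require:** step size $\gamma$, release rate $\lambda$, number of lanes $J$. Initialize $Y=0$.
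>
> For $t=1,\dots,T$:
>
> 1. Play $x_{i,t}=\arg\min_{x\in\mathcal K}\{Y(x)+\|x\|^2/(2\gamma)\}$ and set $Y^+=Y+f_{i,t}$.
> 2. Let $Q_0,\dots,Q_{J-1}$ be the messages sent by user $i-1$ in round $t-\delta_{i-1}$, or zero if there are none.
> 3. If $i<m$, send $(1-2^{-j})Q_j+\lambda2^{-j}Y^+$ to user $i+1$ on each lane $j=0,\dots,J-1$.
> 4. Set $Y=\big(1-\lambda\sum_j2^{-j}\big)Y^++\sum_j2^{-j}Q_j$.

The state and the messages are weighted sums of losses. For linear losses they are vectors, so each user sends $J$ vectors per round. Lane $j$ carries its contents an average of $2^j$ users downstream.

The design balances two requirements. Information must drift slowly, because it is lost at the end of the chain. It must also disperse quickly, so that noise averages out. Each unit of weight performs a random walk, and the noise in $Y$ is measured by the expected number of meetings of two independent walks. Nearest-neighbor walks that travel $m$ positions in $T$ rounds meet about $T/\sqrt m$ times. Sharing the same drift equally among all scales reduces this to about $(T/m)\log^2m$.

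### 4.3 Regret Analysis

All proofs are in the appendix.

**Assumption 1.** Let $G,\sigma>0$.

1. The functions $A_{i,t}$ are fixed in advance and $G$-Lipschitz.
2. The $\xi_{i,t}$ are i.i.d., and $\mathbb E\operatorname{Lip}(h(\cdot;\xi))^2\le\sigma^2$.
3. Every function $A_{i,t}+h(\cdot;\xi)$ is convex.

No smoothness is assumed. If $h$ has mean zero, then $G$ bounds the expected gradient and $\sigma^2$ bounds its variance, as in [1]. We do not require mean zero, so $G$ need only bound the part of the loss that varies adversarially.

**Theorem 2.** *Consider a chain of $m$ users with delay $\Delta$. Put $T'=T+\Delta$ and*
$$J=J_m,\qquad\lambda=\frac m{4JT'},\qquad V=\frac{8J^2T'}m,\qquad\gamma=\frac R{G\sqrt T+2\sigma\sqrt V}.$$
*Under Assumption 1, the regret of Algorithm 1, summed over the users of the chain, is at most*
$$2mGR\sqrt T+16\,\sigma RJ_m\sqrt{m(T+\Delta)}.$$

On a directed path, $m=n$ and $\Delta=n-1$. For $T\ge n$ this gives (1) up to the logarithm. The adversarial term does not depend on the delay.

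Let $\mathcal R_T^*$ be the minimax regret on $\mathcal G$ under Assumption 1, for the worst domain. Our lower bounds use linear losses on $[-R,R]$ and hold for all randomized algorithms with unlimited messages. They require
$$T\ge50(\sigma/G)^2\ln(2nT).\tag{2}$$

**Theorem 3.** *For every directed graph,*
$$\mathcal R_T^*\le2nGR\sqrt T+16\,\sigma R\,\kappa J_n\sqrt{T+n^2}.$$
*If (2) holds, then*
$$\mathcal R_T^*\ge\frac1{12}\Big(nG+\frac{\sigma\kappa}{\sqrt{J_n}}\Big)R\sqrt T.$$
*Both bounds also hold with $\kappa$ replaced by the cost of the greedy partition.*

Thus the long-horizon minimax regret is $(nG+\sigma\kappa)R\sqrt T$ up to logarithmic factors. The next theorem shows that some such factor is necessary.

**Theorem 4.** *(a) If $\mathcal G$ is acyclic and (2) holds, then $\mathcal R_T^*\ge\frac1{60}\sigma R\sqrt{nJ_nT}$.*

*(b) If $\mathcal G$ is strongly connected with diameter $D\ge1$, then*
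$$\mathcal R_T^*\le2nGR\sqrt T+4\sigma R\sqrt{nT}+8\sigma Rn\sqrt D.$$

In (b), the graph enters only through a term independent of $T$. In the bounds of [1, 2], it multiplies $\sqrt T$. Those works use only gradients, however, and allow more general noise.

### 4.4 Role of the Assumptions

For linear losses, and for all convex losses in dimension one, the noise need not be additive or identically distributed. The following setting is that of [1] with bounded gradients.

**Theorem 5.** *In place of Assumption 1, let the $f_{i,t}$ be independent random convex $L$-Lipschitz functions with $G$-Lipschitz means. Their laws are arbitrary, unknown and fixed in advance. After a randomized modification of the algorithms, the upper bounds of Theorems 2–4 hold:*

*(a) for linear losses, with $(G,\sigma)$ replaced by $(dG,\sqrt2\,d^{3/2}L)$;*

*(b) for all convex losses when $d=1$, with $\sigma=\sqrt2L$.*

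By contrast, the requirement that the laws be fixed in advance cannot be dropped.

**Proposition 6.** *Let $\mathcal G$ be acyclic and $\mathcal K=[-R,R]$. Consider losses $g_{i,t}x$ with $g_{i,t}\in\{\pm L\}$. Allow the conditional mean of $g_{i,t}$ to depend on earlier rounds, subject to lying in $[-G,G]$. For all sufficiently large $T$, every algorithm can be forced to have regret at least $nLR\sqrt T/7$.*

Take a directed path and $G=L/\sqrt n$. The regret is $O(LR\sqrt{nT}\log n)$ against an oblivious adversary, and $\Theta(LRn\sqrt T)$ against an adaptive one.

## 5 Examples

If no chain has more than $\ell$ users, then $\kappa\ge n/\sqrt\ell$. Together with the obvious partitions, this gives the following values.

| Trust network | $\kappa$ |
|---|---|
| Directed path, any tournament, or any strongly connected graph | $\sqrt n$ |
| Square grid with edges pointing right and down | $\Theta(n^{3/4})$ |
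| $\ell$ equal layers, each user trusting the whole next layer | $n/\sqrt\ell$ |
| Star with all edges inward or all edges outward | $\Theta(n)$ |

**Depth and visibility.** With two layers, half of the users see half of all the data. Nevertheless, the network gains at most a logarithmic factor over learning alone.

**Direction.** Reversing every edge leaves $\kappa$ unchanged. It therefore changes the long-horizon minimax regret by at most a factor $O(\log^{3/2}n)$.

**One return edge.** Let $G\le\sigma/\sqrt n$ and let $T$ be large. Closing a directed path into a ring improves the minimax regret by a factor between $\Omega(\sqrt{\log n})$ and $O(\log n)$.

## 6 Conclusions

Against an adversarial component fixed in advance, a chain of one-way trust is as useful as a central server, up to a logarithmic factor. We leave three questions open. The exact factor on the directed path lies between $\sqrt{\log n}$ and $\log n$. For nonlinear losses our algorithm exchanges sums of loss functions, and we do not know whether gradients suffice. For nonlinear losses in dimension at least two, we do not know whether the noise must be identically distributed.

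## Broader Impact

These results suggest that hierarchical organizations can learn jointly without reciprocal sharing. As in OPS, a user's information travels beyond the users she trusts directly. We make no privacy claim.

# Appendix

**Notation.** Let $\Gamma$ be $\mathbb Z\times\mathbb Z$ or $\mathbb Z_n\times\mathbb Z$. Let $\nu$ be a probability distribution on $\Gamma$, supported on steps with positive second coordinate.

- $k(r)=\sum_{j\ge1}\nu^{*j}(r)$ is the probability that the $\nu$-walk from $0$ visits $r$ after at least one step. In particular, $k(0)=0$.
- A finite set $S\subset\Gamma$ of *sites* is *closed* if every walk of positive probability between two sites of $S$ stays in $S$.
- For $p\in S$, let $e(p)=\sum_{q\notin S}\nu(p-q)$. Let $N=\sum_{p\in S}e(p)$.

## A Proofs of the Upper Bounds

Let $S$ be closed, and give each site $p$ a loss $f_p=A_p+h_p$ satisfying Assumption 1, where $h_p=h(\cdot;\xi_p)$. With $\psi(x)=\|x\|^2/(2\gamma)$, define
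$$Y_p=\sum_{q\in S}\nu(p-q)(Y_q+f_q),\qquad x_p=\arg\min_{\mathcal K}(\psi+Y_p).\tag{3}$$
Since $S$ is closed, unrolling gives $Y_p=\sum_{q\in S}k(p-q)f_q$. All our upper bounds follow from the next theorem.

**Theorem 7.** *Suppose that $|S|=mT$, that $N\le2m$, and that $\sum_{p\in S}k(p-q)^2\le V$ for every $q\in S$. Set $\gamma=R/(G\sqrt T+2\sigma\sqrt V)$. Then for every $u\in\mathcal K$,*
$$\mathbb E\sum_{p\in S}\big(f_p(x_p)-f_p(u)\big)\le2mGR\sqrt T+4m\sigma R(\sqrt V+1).$$

*Proof.* Subtract constants so that $A_p(u)=h(u;\xi)=0$. This changes neither the plays nor the regret. Let $\bar h=\mathbb Eh(\cdot;\xi)$, so $|\bar h|\le2\sigma R$. Since $x_p$ is independent of $\xi_p$,
$$\mathbb Ef_p(x_p)=\mathbb EA_p(x_p)+\mathbb E\bar h(x_p).$$

For a continuous function $Y$ with $Y(u)=0$, let
$$\Phi(Y)=\min_{x\in\mathcal K}\{\psi(x)-\psi(u)+Y(x)\}.$$
Then $\Phi$ is concave, $\Phi\le0$, and $\Phi(0)\ge-R^2/(2\gamma)$. Put $\phi_p=\mathbb E\Phi(Y_p)$ and $\phi_p^+=\mathbb E\Phi(Y_p+A_p)$.

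*Step 1: the adversarial component.* By strong convexity of $\psi+Y_p$,
$$(\psi+Y_p+A_p)(x)\ge(\psi+Y_p+A_p)(x_p)+\frac{\|x-x_p\|^2}{2\gamma}-G\|x-x_p\|.$$
Minimizing over $x$ gives
$$\mathbb EA_p(x_p)\le\phi_p^+-\phi_p+\gamma G^2/2.\tag{4}$$

*Step 2: relabeling the noise.* For $q\in S$, let $\Lambda_q=\{r:k(r)>0,\ q-r\in S\}$ and $M_q=\sum_{r\in\Lambda_q}k(r)A_{q-r}$. The functions $M_q$ are deterministic, and
$$Y_q=M_q+\sum_{r\in\Lambda_q}k(r)h_{q-r},\qquad M_p=\sum_{q\in S}\nu(p-q)(M_q+A_q).$$

Fix $p\in S$. The steps of a walk can be taken in any order, so closedness gives
$$\nu(\delta)>0,\quad k(r)>0,\quad p-\delta-r\in S\quad\Longrightarrow\quad p-\delta\in S\ \text{ and }\ p-r\in S.\tag{5}$$
In particular, $\Lambda_q\subseteq\Lambda_p$ whenever $q\in S$ and $\nu(p-q)>0$. For such $q$, define
$$\widetilde Y_q=M_q+A_q+\sum_{r\in\Lambda_q}k(r)h_{p-r}.$$
The $h$'s are i.i.d., so $\widetilde Y_q$ has the same law as $Y_q+A_q$.

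For $r\in\Lambda_p$, the coefficient of $h_{p-r}$ in $\sum_{q\in S}\nu(p-q)\widetilde Y_q$ is
$$k(r)\sum_\delta\nu(\delta)\,\mathbf 1[p-\delta\in S,\ p-\delta-r\in S]=k(r)\big(1-e(p-r)\big),$$
where we used (5). Hence
$$\sum_{q\in S}\nu(p-q)\widetilde Y_q=Y_p-\sum_{q\in S}k(p-q)e(q)h_q.$$

The left side is a convex combination once the zero function is given weight $e(p)$. Apply $\Phi$ to both sides. Use concavity on the left, and evaluate the objective at $x_p$ on the right. Taking expectations,
$$\sum_{q\in S}\nu(p-q)\phi_q^++e(p)\Phi(0)\le\phi_p-\sum_{q\in S}k(p-q)e(q)\,\mathbb Eh_q(x_p).\tag{6}$$

*Step 3: the stochastic component.* Replace $h_q$ by an independent copy $h_q'$, and let $x'$ be the resulting play at $p$. Put $\eta=h_q'-h_q$. Adding the two strong convexity inequalities gives
$$\|x_p-x'\|^2/\gamma\le k(p-q)\big(\eta(x_p)-\eta(x')\big).$$
Thus $\|x_p-x'\|\le\gamma k(p-q)\operatorname{Lip}(\eta)$. By the symmetry between $h_q$ and $h'_q$, and since $\mathbb E\operatorname{Lip}(\eta)^2\le4\sigma^2$,
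$$\mathbb E\bar h(x_p)-\mathbb Eh_q(x_p)=\tfrac12\mathbb E[\eta(x_p)-\eta(x')]\le2\gamma\sigma^2k(p-q).\tag{7}$$

The backward walk from $p$ steps out of $S$ exactly once, because $S$ is finite and closed. Therefore
$$e(p)+\sum_{q\in S}k(p-q)e(q)=1.$$
Combining this identity with (6), (7) and $\bar h\le2\sigma R$, we obtain
$$\mathbb E\bar h(x_p)\le\phi_p-\sum_{q\in S}\nu(p-q)\phi_q^++e(p)\Big(\frac{R^2}{2\gamma}+2\sigma R\Big)+2\gamma\sigma^2\sum_{q\in S}k(p-q)^2e(q).\tag{8}$$

*Step 4: summation.* Add (4) and (8), and sum over $p$. The terms $\phi_p$ cancel. Each $\phi_q^+\le0$ has coefficient $1-\sum_{p\in S}\nu(p-q)\ge0$ and can be dropped. The regret is therefore at most
$$\frac{\gamma G^2mT}2+N\Big(\frac{R^2}{2\gamma}+2\sigma R+2\gamma\sigma^2V\Big)\le\frac{mR^2}\gamma+\gamma m\big(G\sqrt T+2\sigma\sqrt V\big)^2+4m\sigma R.$$
Substituting $\gamma$ finishes the proof. ∎

Next we bound the number of meetings of two walks. Take the parameters of Theorem 2. Since $\Delta\ge m-1$, we have $T'\ge m$ and $\lambda\le1/4$. Define a random integer $\ell$ as follows. For each $j=0,\dots,J-1$, with probability $\lambda2^{-j}$ it is geometric on $\{1,2,\dots\}$ with mean $2^j$. Otherwise it is $0$. Then
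$$\mathbb P(\ell=0)\ge\tfrac12,\qquad\mathbb E\ell=\lambda J=\frac m{4T'}.$$

**Lemma 8.** *Let $Z_s$ be a sum of $s$ independent copies of $\ell$. Then*
$$\sum_{s=1}^{T'}\sum_{a\in\mathbb Z}\mathbb P(Z_s=a)^2\le\frac{8J^2T'}m.$$

*Proof.* Let $\varphi$ be the characteristic function of $\ell$. By Parseval's identity, the sum equals
$$\frac1\pi\int_0^\pi\sum_{s=1}^{T'}|\varphi(\theta)|^{2s}\,d\theta.$$
The range $\theta\le\pi/m$ contributes at most $T'/m$.

For $\theta>\pi/m$, put $w=2\sin(\theta/2)$. Then $2\ge w\ge2\theta/\pi>2^{1-J}$. So some $\rho=2^{-j}$ with $0\le j<J$ satisfies $w/2\le\rho\le w$. The characteristic function $\chi$ of the geometric law with mean $1/\rho$ obeys
$$1-\operatorname{Re}\chi(\theta)=\operatorname{Re}\frac{1-e^{\mathrm i\theta}}{1-(1-\rho)e^{\mathrm i\theta}}=\frac{(2-\rho)w^2/2}{\rho^2+(1-\rho)w^2}\ge\frac{w^2}{2(\rho^2+w^2)}.$$
This law has weight $\lambda\rho$ in the mixture, so $1-\operatorname{Re}\varphi\ge\lambda w/5$.

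Since $\mathbb P(\ell=0)\ge1/2$, we have $|2\varphi-1|\le1$, which means $|\varphi|^2\le\operatorname{Re}\varphi$. The integrand is therefore at most $5/(\lambda w)\le5\pi/(2\lambda\theta)$. This range contributes at most $5\ln m/(2\lambda)\le7J^2T'/m$, using $\ln m\le0.7J$. ∎

**Proof of Theorem 2.** Let $D_i=\delta_1+\dots+\delta_{i-1}$. Identify round $t$ of user $i$ with the site $(i,t-D_i)\in\mathbb Z^2$, and let $S$ be the set of these sites. Let $\nu$ be the law of $(\ell,1)$.

Along a walk between two sites of $S$, both the user $i$ and the round $s+D_i$ of the current site $(i,s)$ are nondecreasing. Hence $S$ is closed. The same monotonicity shows that each row $\{i:(i,s)\in S\}$ is an interval. It also shows that if $(i,s)$ and $(i+a,s+1)$ lie in $S$, with $a\ge0$, then so does $(i',s)$ for $i\le i'\le i+a$. The second coordinates of $S$ lie in an interval of $T'$ integers.

In Algorithm 1, a message sent at $(i,s)$ is read at $(i+1,s)$. So for $a\ge1$, the fraction of $Y^+$ at $(i,s)$ that enters $Y$ at $(i+a,s+1)$ is
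$$\sum_j\lambda2^{-j}(1-2^{-j})^{a-1}2^{-j}=\mathbb P(\ell=a).$$
The fraction retained is $\mathbb P(\ell=0)$. Thus Algorithm 1 computes (3).

To bound $N$, fix $a\ge0$ and count the sites $(i,s)\in S$ with $(i-a,s-1)\notin S$. At most $m$ of them have $(i,s-1)\notin S$. Of the others, there are at most $a$ in each row. Hence $N\le m+T'\,\mathbb E\ell\le2m$.

Finally, $k(a,s)=\mathbb P(Z_s=a)$ for $s\ge1$, so Lemma 8 verifies the condition on $V$. Apply Theorem 7. Since $m\le T'$, we have $4m(\sqrt V+1)\le16J\sqrt{mT'}$. ∎

**Proof of the upper bound in Theorem 3.** Sum Theorem 2 over the chains of the partition. ∎

**Proof of Theorem 4(b).** Take $S=\mathbb Z_n\times[T]$, which is closed. Let $\nu$ put mass $1-1/D$ on $(0,1)$ and spread mass $1/D$ uniformly over $\mathbb Z_n\times\{D\}$. The users can compute (3), because any message can be delivered within $D$ rounds.

The mean second coordinate of a step is at most $2$, so $N\le2n$. Write $k=k_0+k_1$, where $k_0$ counts the walks that take no uniform step. Then $\sum k_0^2=\sum_{s\ge1}(1-1/D)^{2s}\le D$. Also $k_1\le1/n$, since after a uniform step the first coordinate is uniform and independent of the second. So Theorem 7 applies with $\sqrt V=\sqrt D+\sqrt{T/n}$. ∎

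## B Proofs of the Lower Bounds

Here sites are pairs in $[n]\times[T]$. Write $(j,s)\prec(i,t)$ if $s<t$ and $j$ reaches $i$. The play at $p$ depends only on the algorithm's randomness and the losses at sites $q\prec p$.

**Lemma 9.** *Assume (2). Let $(X_p)$ be a centered Gaussian vector, and let $\alpha,\beta>0$ and $\varepsilon=\alpha/(2\beta)$. Suppose that $\varepsilon^2\operatorname{Var}X_p\le1$ for all $p$, and that*
$$\operatorname{Var}\sum_pX_p\ge\alpha^2T^2,\qquad\sum_p\Big(\sum_{q\prec p}\operatorname{Cov}(X_p,X_q)^2\Big)^{1/2}\le\beta T^{3/2}.$$
*Then $\mathcal R_T^*\ge(0.199\,\alpha^2/\beta-2^{-11})\,\sigma R\sqrt T$.*

*Proof.* Draw $\mu_p=\varepsilon\sigma X_p/\sqrt T$ in advance. Use the losses $g_px$ on $[-R,R]$, where $g_p=\mu_p+\sigma\xi_p$ and the $\xi_p$ are independent standard Gaussians. Given $\mu$, the regret is
$$r(\mu)=R\Big|\sum_p\mu_p\Big|+\sum_p\mu_p\,\mathbb E[x_p\mid\mu].$$

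Fix $p$. Let $\Sigma$ be the covariance matrix of $(\mu_q)_{q\prec p}$, and let $c=(\operatorname{Cov}(\mu_p,\mu_q))_{q\prec p}$. The variable $\mathbb E[\mu_p\mid g_q,\ q\prec p]$ is centered Gaussian, with variance
$$c^\top(\Sigma+\sigma^2I)^{-1}c\le\|c\|^2/\sigma^2.$$
Hence $\mathbb E\mu_px_p\ge-R\sqrt{2/\pi}\,\|c\|/\sigma$. Summing over $p$,
$$\mathbb Er(\mu)\ge\sqrt{2/\pi}\,(\varepsilon\alpha-\varepsilon^2\beta)\,\sigma R\sqrt T\ge0.199\,\frac{\alpha^2}\beta\,\sigma R\sqrt T.$$

We have $\operatorname{Var}\mu_p\le\sigma^2/T$. By (2) and a union bound, the event $\max_p|\mu_p|>G$ has probability at most $(2nT)^{-24}$. Since $|r(\mu)|\le2R\sum_p|\mu_p|$, Cauchy–Schwarz bounds its contribution to $\mathbb Er(\mu)$ by
$$2n\sigma R\sqrt T\,(2nT)^{-12}\le2^{-11}\sigma R\sqrt T.$$
If the claimed bound is positive, some fixed $\mu$ outside this event therefore attains it, and that instance satisfies Assumption 1. Otherwise the claim is trivial. ∎

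**Proof of the lower bound in Theorem 3.** First give all users the loss $Gs_tx$, with independent uniform signs $s_t$ drawn in advance. The expected loss of any algorithm is zero. By Khintchine's inequality, $\mathcal R_T^*\ge nGR\sqrt{T/2}$.

Next let $\kappa'\ge\kappa$ be the cost of the greedy partition, and let $C(i)$ be the part containing $i$. By maximality, each part is a union of strongly connected components. Put $a_i=(J_n|C(i)|)^{-1/2}$. Then
$$a:=\sum_ia_i=\kappa'/\sqrt{J_n}\ge1.$$

We use the usual harmonic estimate for greedy covers. List any chain $C$ in order of removal. When its $j$-th last member $i$ was removed, a chain of size $j$ was available, so $|C(i)|\ge j$. Consequently $\sum_{i\in C}a_i^2\le1$.

Let $n_i$ be the size of the component of $i$, and put $w_i=n_ia_i^2$. Let $\tau_i$ be the maximum of $\sum_{j\in C}a_j^2$ over chains $C$ all of whose members reach $i$. These quantities are constant on components, and $w_i\le\tau_i\le1$. If $j$ reaches $i$ from a different component, then $\tau_j\le\tau_i-w_i$.

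With a standard Brownian motion $B$, define
$$X_{i,t}=\frac{a_i}{w_i}\Big(B(t/T+\tau_i)-B(t/T+\tau_i-w_i)\Big).$$
Since $\operatorname{Cov}(X_{i,t},B(2))=a_i$, Cauchy–Schwarz allows $\alpha=a/\sqrt2$.

If $(j,s)\prec(i,t)$ and $j$ lies in a different component from $i$, the two increments are over disjoint intervals. So for $p=(i,t)$,
$$\sum_{q\prec p}\operatorname{Cov}(X_p,X_q)^2\le n_i\frac{a_i^4}{w_i^4}\sum_{s\ge1}(w_i-s/T)_+^2\le\frac{Ta_i^2}3.$$
We may take $\beta=a/\sqrt3$. Then $\varepsilon^2=3/8$, and $\operatorname{Var}X_{i,t}=1/n_i\le1$. Lemma 9 and $a\ge1$ give $\mathcal R_T^*\ge a\sigma R\sqrt T/6$. Averaging the two lower bounds proves the claim. ∎

**Proof of Theorem 4(a).** We superpose independent processes at $J=J_n$ scales. Each adds a comparable amount to $\alpha^2$, while $\beta$ grows only as $\sqrt J$.

Number the users so that $j\le i$ whenever $j$ reaches $i$. Put $\theta_{i,t}=t/T+i/n$. With independent standard Brownian motions $B_l$, define
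$$X_p=\sum_{l=0}^{J-1}2^l\Big(B_l(\theta_p+2^{-l})-B_l(\theta_p)\Big).$$
The variable $\sum_lB_l(3)$ has variance $3J$, and its covariance with each $X_p$ is $J$. So we may take $\alpha=n\sqrt{J/3}$.

We have $\operatorname{Cov}(X_p,X_q)=c(|\theta_p-\theta_q|)$, where
$$c(z)=\sum_{l=0}^{J-1}4^l(2^{-l}-z)_+\le\min\{2n,\ 2/z\}.$$
The function $c$ is nonincreasing. If $q\prec p$, then $\theta_p-\theta_q=s/T+j/n$ with $s\ge1$ and $0\le j<n$. Therefore
$$\sum_{q\prec p}\operatorname{Cov}(X_p,X_q)^2\le T\sum_{j=0}^{n-1}\int_{j/n}^\infty c(z)^2\,dz\le T\Big(8n+\sum_{j=1}^{n-1}\frac{4n}j\Big)\le12nJT.$$
Take $\beta=n\sqrt{12nJ}$. Then $\varepsilon^2=1/(144n)$ and $\operatorname{Var}X_p\le2n$, so Lemma 9 applies with $\alpha^2/\beta=\sqrt{nJ/108}$. Finally, $0.199/\sqrt{108}-2^{-11}>1/60$. ∎

## C Proofs of Theorem 5 and Proposition 6

**Proof of Theorem 5.** (a) Write $f_p(x)=\langle g_p,x\rangle$ and $\mu_p=\mathbb Eg_p$. Let $\zeta\in\mathbb R^d$ have independent Laplace coordinates of scale $dL$, and let $\varrho$ be its density. With $\mathbf e_c$ the standard basis vectors, define for $\|g\|\le L$
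$$\pi_g(z)=\frac1{2d}\sum_{c=1}^d\sum_{s=\pm1}\Big(1+\frac{s\langle g,\mathbf e_c\rangle}G\Big)\varrho(z-s\,dG\,\mathbf e_c).$$
For each $c$, the two shifted densities have ratio in $[e^{-2G/L},e^{2G/L}]$. Their difference is thus at most $\tanh(G/L)\le G/L$ times their sum in absolute value. Hence $\pi_g\ge0$, and $\pi_g$ is a probability density.

Each user draws $\tilde g_p\sim\pi_{g_p}$ and feeds the loss $\langle\tilde g_p,x\rangle$ to the algorithm. Since $\pi_g$ is affine in $g$, the $\tilde g_p$ are independent with densities $\pi_{\mu_p}$.

Since $\|\mu_p\|\le G$, all coefficients in $\pi_{\mu_p}$ are nonnegative. So $(\tilde g_p)$ has the law of $(v_p+\zeta_p)$, where all variables are independent, the $\zeta_p$ are copies of $\zeta$, $\|v_p\|=dG$, and $\mathbb Ev_p=\mu_p$. Conditionally on $(v_p)$, Assumption 1 holds with parameters $dG$ and $\sqrt2\,d^{3/2}L$.

The play $x_p$ is independent of $(g_p,\tilde g_p)$, so $\mathbb E\langle g_p,x_p-u\rangle=\mathbb E\langle\tilde g_p,x_p-u\rangle$ for each fixed $u$. Averaging the regret bound over $(v_p)$ proves (a).

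(b) Let $\mathcal K=[z_0,z_1]$. For each interior point $z$, let $g_p(z)$ be the right derivative of $f_p$ at $z$. Then $|g_p(z)|\le L$ and $|\mathbb Eg_p(z)|\le G$. For each $z$, run the algorithm of (a) on $[-1,1]$ with these slopes, and call its plays $y_p(z)$.

Couple the runs by taking $\tilde g_p(z)$ to be the $U_p$-quantile of $\pi_{g_p(z)}$, with one uniform variable $U_p$ for all $z$. The distribution function of $\pi_g$ is nonincreasing in $g$. So $\tilde g_p(z)$ is nondecreasing in $z$, by convexity of $f_p$. The play $y_p(z)$ is the projection of $-\gamma\sum_qk(p-q)\tilde g_q(z)$ onto $[-1,1]$, and is therefore nonincreasing in $z$.

Draw $U_p'$ uniformly from $[-1,1]$, and play
$$x_p=z_0+\operatorname{Leb}\{z\in(z_0,z_1):y_p(z)>U_p'\}.$$
For almost every $z$, we have $z<x_p$ exactly when $y_p(z)>U_p'$. Hence
$$\mathbb E[f_p(x_p)-f_p(u)]=\frac12\int_{z_0}^{z_1}\mathbb E\Big[g_p(z)\big(y_p(z)-\operatorname{sign}(u-z)\big)\Big]dz.$$
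Sum over $p$ and apply (a), with radius $1$, for each $z$. Since $z_1-z_0\le2R$, the claim follows. ∎

**Proof of Proposition 6.** Number the users so that $j\le i$ whenever $j$ reaches $i$. Divide time into $K=\lfloor T/b\rfloor$ blocks of length $b=\lceil L^2/G^2\rceil$. In leftover rounds, use independent uniform slopes $\pm L$. Draw independent uniform signs $s_1,\dots,s_{K+n}$.

Given these signs, generate the blocks of all users independently. In block $l$, user $i$ receives the slopes $L\epsilon_1,\dots,L\epsilon_b$. The vector $\epsilon\in\{\pm1\}^b$ has probability
$$2^{-b}\Big(1+\tfrac12s_{i+l}\sin(\Sigma_b/\sqrt b)\Big),\qquad\Sigma_t=\epsilon_1+\dots+\epsilon_t.$$
Its first $t$ coordinates then have probability
$$2^{-t}\Big(1+\tfrac12s_{i+l}\sin(\Sigma_t/\sqrt b)\cos^{b-t}(1/\sqrt b)\Big).$$
The bracket is at least $1/2$, and it changes by at most $1/\sqrt b$ when $\epsilon_t$ is flipped. So for every fixed choice of the signs, all conditional means of the slopes are at most $L/\sqrt b\le G$ in absolute value.

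During block $l$, user $i$ can see only blocks $(j,l')$ with $j\le i$ and $l'\le l$. Apart from her current block, these involve only signs of index less than $i+l$. After averaging over $s_{i+l}$, her current block is uniform and independent of them. Her expected loss is therefore zero.

On the other hand,
$$s_{i+l}\,\mathbb E[\Sigma_b\mid s]=\tfrac b2\sin(1/\sqrt b)\cos^{b-1}(1/\sqrt b)\ge0.21\sqrt b.$$
Take $u=-R\operatorname{sign}(\sum_js_j)$. By symmetry and Khintchine's inequality, $-\mathbb E[us_j]\ge R/\sqrt{2(K+n)}$ for each $j$. Hence some fixed choice of the signs gives regret at least
$$0.21\,nLRK\sqrt{\frac b{2(K+n)}},$$
which exceeds $nLR\sqrt T/7$ for all large $T$. ∎
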